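\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CEO}{\mathsf{E}}
\newcommand{\kp}{\kappa}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\method}{\textbf{SPB}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
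\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Learning Conditional Expectation Operators via Regression:\\
The Rate Exponents Multiply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much harder it is to learn a conditional expectation operator
than a single conditional mean. Suppose that efficient learners fit conditional
means given $X$ with mean squared error $n^{-\alpha}$ and conditional means
given $Y$ with error $n^{-\beta}$, and that they also attain these exponents
through statistical queries. For known marginals, we give a polynomial-time
boosting procedure that learns the whole operator with squared operator-norm
error $n^{-\alpha\beta}$, up to logarithms. It needs no rank bound, spectral
gap, density ratio, or initialization. The product $\alpha\beta$ is optimal for
every pair of exponents: among all polynomial-time algorithms if learning
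parity with noise is hard, and unconditionally among statistical query
algorithms. A leading singular subspace with gap $\Delta$ is recovered at the
slower of the two regression rates once $n$ exceeds about
$\Delta^{-2/(\alpha\beta)}$. With boosted trees, this gives an end-to-end
guarantee that depends only polylogarithmically on the dimensions of both
variables.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Two random variables $X$ and $Y$ with joint law $P_{X,Y}$ determine the
conditional expectation operator and its adjoint,
\[
  (\CEO g)(x)=\Ex[g(Y)\mid X=x],
  \qquad
  (\CEO^*f)(y)=\Ex[f(X)\mid Y=y].
\]
For a fixed $g$, estimating $\CEO g$ is a regression problem. An estimate of
$\CEO$ solves all these problems at once, and its singular functions are the
features through which the two variables predict each other
\citep{breiman1985,kostic2024}.

\citet{ramos2026} propose to build such an estimate out of ordinary regression
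fits. Their Functional Spectral-Newton Method (FSNM) regresses features of $Y$
on $X$ and features of $X$ on $Y$ in turn, using trees or any other learner.
They prove that the population iterates approach stationarity, under conditions
on the trajectory, and that nondegenerate local minima of the objective are
global. These results do not say that the output is close to $\CEO$. The main
obstacle is that each regression needs an informative label from the other
side, and when both variables are high-dimensional there is no evident first
label. The question behind their proposal is therefore still unanswered:
\begin{quote}
\emph{If each conditional mean can be learned efficiently, can the operator be
learned efficiently, and at what rate?}
\end{quote}

We answer it for learners that can work from approximate correlations between
the label and functions of the covariate. This is the correlational statistical
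query (SQ) model. Least-squares trees, boosting, and gradient descent on the
squared loss all use their labels through such correlations. With known
marginals and up to logarithms, the answer is
\[
  \text{regression rates } n^{-\alpha} \text{ and } n^{-\beta}
  \quad\Longrightarrow\quad
  \text{operator rate } n^{-\alpha\beta},
\]
and the exponent cannot be improved. One might expect the slower of the two
rates. Instead, two regressions with rate $n^{-1/2}$ can belong to an operator
whose best efficient rate is $n^{-1/4}$.

The product arises as follows. Run the learner on the $Y$ side, answer all its
queries with zero, and call these queries \emph{probes}. Every conditional mean
of size $\eps$ has correlation about $\tau=\eps^{1/\beta}$ or more with some
probe, since otherwise the learner would confuse it with its negative. The
probes can thus serve as first labels. To preserve a signal of size $\tau$,
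they must be regressed on $X$ to accuracy $\tau$, which takes
$\tau^{-2/\alpha}=\eps^{-2/(\alpha\beta)}$ observations. The work lies in
showing that this cost is unavoidable, and that it pays for all singular
directions together, although there may be polynomially many.

Our contributions are as follows.
\begin{enumerate}
\item We introduce \emph{Spectral Probe Boosting} (\method), which alternates
regressions started from the probes and deflates the operator stagewise. It
converges globally under adversarial regression errors and uses only
polylogarithmically many batches of data. This gives the rate
$n^{-\alpha\beta}$ (Theorems~\ref{thm:global} and~\ref{thm:rate}).

\item We prove a matching lower bound for every $\alpha,\beta\in(0,1]$. It holds
for bounded density ratios of centered rank two, and even for estimating the
largest nontrivial singular value (Theorem~\ref{thm:lower}).

\item We show that a separated leading subspace pays the product only in the
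sample size needed to start. After that, undamped Newton updates attain the
regression rate (Theorem~\ref{thm:leading}). This rate persists with unknown
marginals and applies to boosted trees (Corollary~\ref{cor:trees}).
\end{enumerate}

\subsection{Related work}

\paragraph{Estimating the operator.}
Alternating regression goes back to the ACE algorithm of \citet{breiman1985}.
Kernel approximations of $\CEO$ are studied by \citet{mollenhauer2020}. The
guarantees of \citet{kostic2024} for neural representations depend on the
optimization error left by training. The closest algorithms to ours are FSNM
and TreeCCA \citep{chapman2026}, whose author lists the convergence of
alternating boosting as open. We do not analyze those two algorithms as
published. We add the initialization and deflation that make a global guarantee
possible.

\paragraph{Reductions to supervised learning.}
Co-training amplifies a weak initial predictor using a second view
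\citep{blum1998}. In reinforcement learning, \citet{golowich2024} show that a
regression oracle can be useless because no informative label can be found,
and \citet{rohatgi2025} identify regression on pairs as a minimal oracle for
block MDPs. We avoid this obstruction by looking at the learner's queries.
Running an SQ learner on null answers is a classical device
\citep{blum1994,bshouty2002,feldman2012}, and Lemma~\ref{lem:probes} is an
instance of it. To our knowledge, the product law, in both its upper and lower
bound, is new.

\paragraph{Noisy spectral algorithms.}
Randomized SVD \citep{halko2011} and the noisy power method \citep{hardt2014}
start from random vectors. In a large function space these have negligible
overlap with the signal, which regression error can erase. Our final refinement
follows the angle recursion of \citet{hardt2014}. Our selection rule and its
determinant analysis adapt online row sampling \citep{cohen2016}.

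\paragraph{Computational lower bounds.}
For sparse canonical correlation analysis, \citet{gao2017} show under the
planted clique hypothesis that efficient methods need extra samples before they
reach the optimal rate. Theorem~\ref{thm:leading} has this two-stage form. For
the whole operator, the loss is in the exponent of $n$ itself. Our hard
instance uses the self-referential encryption idea of \citet{applebaum2009}.

Section~\ref{sec:background} sets up the learning model and
Section~\ref{sec:method} describes \method. Section~\ref{sec:theory} states the
guarantees, and Section~\ref{sec:trees} specializes them to trees. All proofs
are in Appendix~\ref{app:proofs}.

\section{Background}
\label{sec:background}

We observe $n$ independent pairs from $P_{X,Y}$. Norms and inner products of
functions are those of $L^2(P_X)$ or $L^2(P_Y)$, operators carry the operator
norm, and $(u\otimes v)g\coloneqq\ip{g}{v}u$. The operator
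$\CEO:L^2(P_Y)\to L^2(P_X)$ has norm one. When it is compact, we write
\[
  \CEO=\sum_{i\ge0}\sigma_i\,\phi_i^\star\otimes\psi_i^\star,
  \qquad 1=\sigma_0\ge\sigma_1\ge\cdots,
  \qquad \phi_0^\star=\psi_0^\star=1,
\]
and $\CEO_0\coloneqq\CEO-1\otimes1$. When the density ratio
$\kp=dP_{X,Y}/d(P_X\otimes P_Y)$ exists, it is the kernel of $\CEO$.

Until Section~\ref{sec:marginals} the marginals are known, in the sense that
inner products under $P_X$ and under $P_Y$ can be computed. Only the coupling
has to be learned. Fix $C\ge1$ and $\alpha,\beta\in(0,1]$.

\begin{definition}[Sample learner]
\label{def:sample}
A sample learner for $\CEO$ with exponent $\alpha$ maps
$(X_i,g(Y_i))_{i=1}^n$ to a function $\widehat h$ such that
\[
  \Ex\norm{\widehat h-\CEO g}^2\le C^2n^{-\alpha}
  \qquad\text{for all $n\ge1$ and all $\norm g\le1$.}
\]
\end{definition}

\begin{definition}[SQ learner]
\label{def:sq}
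An SQ learner for $\CEO^*$ with exponent $\beta$ is a deterministic algorithm
that, given a tolerance $\tau\in(0,1]$, adaptively chooses at most $q(\tau)$
functions $b:\mathcal Y\to[-1,1]$ and receives a number for each. It is not
given the label $f$. If $\norm f\le1$ and every answer is within $\tau$ of
\[
  \Ex[f(X)b(Y)]=\ip{\CEO^*f}{b},
\]
then its output satisfies $\norm{\widehat h-\CEO^*f}\le C\tau^\beta$.
\end{definition}

Both definitions apply in the other direction by exchanging $X$ and $Y$. A
sample of size $n$ estimates a correlation with standard error at most
$n^{-1/2}$. Thus an SQ learner with few rounds of adaptivity has the same
exponent in both senses, up to logarithms. For binary labels and a known
marginal, correlational queries are as powerful as the general queries of
\citet{kearns1998}; see \citet{bshouty2002}.

\begin{assumption}[Learnable regressions]
\label{ass:learn}
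We are given sample learners with exponent $\alpha$ for both $\CEO$ and
$\CEO^*$, and an SQ learner with exponent $\beta$ for $\CEO^*$.
\end{assumption}

Our main upper bound places no other condition on $P_{X,Y}$, and it holds
uniformly over all laws on which the given learners work. If the two directions
have exponents $\alpha$ and $\beta$ in both senses, name the variables so that
$\alpha\le\beta$. Assumption~\ref{ass:learn} then holds, so only the faster of
the two learners has to be an SQ algorithm.

\section{The Spectral Probe Boosting method}
\label{sec:method}

We first extract starting labels from the SQ learner. We then describe the
method in terms of approximate regression calls, and finally implement the
calls from data.

\subsection{Probes}

\begin{definition}[Probe set]
Let $0<\tau\le\eps\le1$. A nonempty finite subset $\cB$ of the unit ball of
$L^2(P_Y)$ is an $(\eps,\tau)$-probe set if, for every $\norm f\le1$,
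\[
  \norm{\CEO^*f}>\eps
  \quad\Longrightarrow\quad
  \max_{b\in\cB}|\ip{\CEO^*f}{b}|>\tau .
\]
\end{definition}

\begin{lemma}[Null run]
\label{lem:probes}
Run the SQ learner at tolerance $\tau=(\eps/C)^{1/\beta}$ and answer every query
with zero. Its queries form an $(\eps,\tau)$-probe set. (If there are none,
take $\cB=\{0\}$.)
\end{lemma}

Probes detect the singular functions but need not approximate them. In the
family of Theorem~\ref{thm:lower}, $O(K)$ probes serve $2^K$ orthogonal
candidate signals. Probes also limit the number of large singular values.

\begin{lemma}[Effective rank]
\label{lem:rank}
If there is an $(\eps,\tau)$-probe set of size $q$, then the spectral subspace
of $\CEO^*\CEO$ for $[4\eps^2,\infty)$ has dimension at most
\[
  r\coloneqq8(\eps/\tau)^2\log(2q).
\]
In particular, $\CEO$ is compact under Assumption~\ref{ass:learn}.
\end{lemma}

\subsection{Stagewise deflation}

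We call two routines $\Reg_X$ and $\Reg_Y$ \emph{$\eta$-accurate} if, on every
label of norm at most one that they receive,
\[
  \norm{\Reg_X(g)-\CEO g}\le\eta,
  \qquad
  \norm{\Reg_Y(f)-\CEO^*f}\le\eta .
\]
The errors may otherwise be adversarial.

The method grows a list $\cH=(h_1,\ldots,h_M)$ of fitted functions of $X$. Let
$H:\R^M\to L^2(P_X)$ have these functions as columns, let $G=H^*H$, and define
\begin{equation}
\label{eq:Q}
  Q_\cH\coloneqq\lambda(\lambda I+HH^*)^{-1}
  =I-H(\lambda I+G)^{-1}H^* .
\end{equation}
Thus $Q_\cH h$ is the residual of a ridge regression of $h$ on the list, and
$Q_\cH^{1/2}\CEO$ measures the part of $\CEO$ that is still unexplained. We
have $0\prec Q_\cH\preceq I$, and $Q_\cH$ decreases as the list grows.

Each stage begins with a bound $s$ on the norm of the unexplained part. It runs
a few alternating regressions on that part from all probes in parallel, keeps
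the fits that the list does not yet explain, and lowers $s$ slightly. We set
\begin{equation}
\label{eq:parameters}
  q=|\cB|,\qquad
  \ell=\lceil\log_2(4/\tau)\rceil,\qquad
  \lambda=\frac{\tau^2}{16},\qquad
  \eta=\frac{\tau}{64\sqrt{\ell^3\log(2q)}} .
\end{equation}

\begin{algorithm}[htbp]
\caption{Spectral Probe Boosting (SPB)}
\label{alg:spb}
\begin{algorithmic}[1]
\Require an $(\eps,\tau)$-probe set $\cB$; routines $\Reg_X$, $\Reg_Y$
\State $\cH\gets$ empty list, \quad $s\gets1$
\While{$s>4\eps$}
  \State $Q\gets Q_\cH$
  \For{$b\in\cB$, in parallel}
    \State $g\gets b/2$
    \State repeat $\ell$ times:
      $g\gets\frac2s\,\Reg_Y\bigl(\frac1{2s}\,Q\,\Reg_X(g)\bigr)$
      \label{line:power}
    \State $h_b\gets\Reg_X(g)$
  \EndFor
  \For{$b\in\cB$, one at a time}
    \State append $h_b$ to $\cH$ if $\ip{h_b}{Q_\cH h_b}>3\lambda/4$
      \label{line:select}
  \EndFor
  \State $s\gets2^{-1/(2\ell+1)}s$
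\EndWhile
\State let $u_1,\ldots,u_M$ be the columns of $U=H(\lambda I+G)^{-1/2}$
  \label{line:frame}
\Ensure $\widehat\CEO=\sum_{j=1}^Mu_j\otimes\Reg_Y(u_j)$
\end{algorithmic}
\end{algorithm}

The slow decrease of $s$ is what removes the need for a spectral gap. The
$\ell$ alternations preserve, up to a constant, the directions that the stage
must remove, and push directions below $s/2$ under the ridge level
$\sqrt\lambda$. Directions in between may be selected or not. Their number is
controlled by Lemma~\ref{lem:rank}.

\subsection{Implementation from samples}
\label{sec:implementation}

Calls that run in parallel form a \emph{round}. Each round receives a fresh
batch of $\nu$ blocks of $n_0$ pairs, shared by all its calls. For each call we
run the sample learner once per block. We return a fit that lies within
$2\eta/3$ of more than half of the $\nu$ fits, if there is one, and an
arbitrary fit otherwise. This is the usual median device \citep{hsu2016}.

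\begin{lemma}
\label{lem:median}
If $6Cn_0^{-\alpha/2}\le\eta$, then a call whose label has norm at most one and
is independent of the batch has error at most $\eta$ with probability at least
$1-e^{-\nu/8}$.
\end{lemma}

\section{Theoretical Guarantees}
\label{sec:theory}

We begin with a deterministic convergence theorem and the rate that follows
from it. We then show that this rate is optimal, treat the leading singular
functions, and remove the knowledge of the marginals.

\subsection{Global convergence}

\begin{theorem}
\label{thm:global}
Let $\cB$ be an $(\eps,\tau)$-probe set, and let the regression routines be
$\eta$-accurate with the parameters in~\eqref{eq:parameters}. Then
Algorithm~\ref{alg:spb} makes at most $6\ell^3q$ calls in at most $6\ell^3$
rounds, and
\[
  \norm{\widehat\CEO-\CEO}\le5\eps,
  \qquad
  M\le560\,\ell^3(\eps/\tau)^2\log(2q).
\]
\end{theorem}

The required regression accuracy is $\tau$ up to logarithms. Neither the
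accuracy nor the number of rounds involves a power of the rank or of the number
of probes. Both facts are needed to obtain the sharp exponent.

\subsection{Finite-sample guarantee}

\begin{theorem}[The exponents multiply]
\label{thm:rate}
Suppose Assumption~\ref{ass:learn} holds, and let $\eps,\delta\in(0,1)$. Put
$\tau=(\eps/C)^{1/\beta}$, let $q$ be the size of the probe set in
Lemma~\ref{lem:probes}, and let $L=\log(8q/(\tau\delta))$. For an absolute
constant $c$, \method\ uses at most
\[
  N(\eps,\delta)\coloneqq
  (cL)^{4+4/\alpha}\,C^{2/\alpha}\Bigl(\frac C\eps\Bigr)^{2/(\alpha\beta)}
\]
pairs and satisfies $\norm{\widehat\CEO-\CEO}\le5\eps$ with probability at least
$1-\delta$. Its running time is polynomial in $N(\eps,\delta)$, $q$, and the
cost of running the learners, evaluating their queries and fits, and computing
marginal inner products.
\end{theorem}

When $q(\tau)$ is polynomial in $1/\tau$, solving for $\eps$ gives
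\[
  \norm{\widehat\CEO-\CEO}^2
  =\widetilde O\bigl(C^{2+2\beta}\,n^{-\alpha\beta}\bigr),
\]
where $\widetilde O$ hides powers of $\log(nq/\delta)$. The same bound holds for
the squared error of every singular value and, simultaneously, of every
conditional query $\widehat\CEO g$ with $\norm g\le1$. It also controls the
density ratio objective of \citet{ramos2026} at all ranks.

\begin{corollary}
\label{cor:kernel}
Suppose $\kp\in L^2(P_X\otimes P_Y)$ and $\norm{\widehat\CEO-\CEO}\le e$. For
every $d\ge0$, the kernel $\widehat\kp^{(d)}$ formed from the leading $d+1$
singular components of $\widehat\CEO$ satisfies
\[
  \norm{\kp-\widehat\kp^{(d)}}_{L^2(P_X\otimes P_Y)}^2
  \le\sum_{i>d}\sigma_i^2+8(d+1)\,e\,(\sigma_{d+1}+e).
\]
\end{corollary}

\subsection{Optimality of the product}

We use the standard decisional form of learning parity with noise
\citep{blum1993}, with constant noise and polynomial hardness.

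\begin{assumption}[LPN]
\label{ass:lpn}
Let $t$ be uniform in $\F_2^K$. An LPN sample is a pair $(a,w)$, where $a$ is
uniform in $\F_2^K$ and $w\in\{\pm1\}$ equals $(-1)^{a\cdot t}$ with
probability $3/4$ given $a$. No randomized polynomial-time algorithm
distinguishes independent LPN samples from uniform pairs with constant
advantage for all large $K$.
\end{assumption}

A \emph{joint query} of tolerance $\tau$ returns $\Ex[u(X,Y)]$ to within $\tau$,
for any chosen $u$ with values in $[-1,1]$.

\begin{theorem}[The product is necessary]
\label{thm:lower}
Fix $\alpha,\beta\in(0,1]$. For each $K\ge2$ there is a family $\cP_K$ of joint
laws, with uniform marginals on a set of size $8K2^K$, with
$1/2\le\kp\le3/2$ and $\operatorname{rank}\CEO_0\le2$, such that the following
hold.
\begin{enumerate}
\item[(a)] On $\cP_K$ there are polynomial-time sample and SQ learners with
exponent $\alpha$ for $\CEO$ and exponent $\beta$ for $\CEO^*$. They have
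$C=30K^2$ and $q(\tau)=2K+7$.

\item[(b)] Let $\gamma>\alpha\beta$ and $k\ge1$. Under
Assumption~\ref{ass:lpn}, no algorithm running in time polynomial in $K$ and
$n$ maps $n$ pairs to a number $\widehat\sigma$ with
\[
  \mathbb P\bigl((\widehat\sigma-\sigma_1)^2\le K^kn^{-\gamma}\bigr)\ge2/3
  \qquad\text{for all $K$, all $n$, and all laws in $\cP_K$.}
\]

\item[(c)] Unconditionally, for $\tau\in(0,1]$, no algorithm making at most
$2^K\tau^2$ joint queries of tolerance $\tau$ guarantees
$|\widehat\sigma-\sigma_1|<\tau^{\alpha\beta}/32$ with probability $2/3$ on
$\cP_K$.

\item[(d)] An exponential-time estimator satisfies
$(\widehat\sigma-\sigma_1)^2=O(K/n)$ with probability $2/3$ on $\cP_K$.
\end{enumerate}
\end{theorem}

By part (a) and Theorem~\ref{thm:rate}, exchanging $X$ and $Y$ if
$\alpha>\beta$, the rate $\widetilde O(K^{8}n^{-\alpha\beta})$ is attained on
$\cP_K$ in polynomial time. Part (b) rules out every larger exponent, including
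for algorithms that make no use of regression. Part (d) shows that the
obstruction is computational.

In the construction, each variable carries a hidden parity together with weak
hints that spell out its key. The main hints on one side are correlated with
the parity on the other side. A label that is informative about one parity
therefore exposes the key, which makes regression easy. Without such a label,
each set of hints stays encrypted by the opposite parity.

Access to the learner's queries cannot be replaced by access to its outputs.
The next statement is a simple analogue of the oracle lower bound of
\citet{golowich2024}.

\begin{proposition}
\label{prop:blackbox}
There is a family with the same marginals and $\sigma_1\in\{0,1/2\}$ on which no
algorithm determines $\sigma_1$ with probability $2/3$ from a total of at most
$2^K\tau^2$ joint queries of tolerance $\tau$ and calls to arbitrary
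$\tau$-accurate regression routines.
\end{proposition}

\subsection{Leading singular functions}

The hard laws in Theorem~\ref{thm:lower} change with $n$. A fixed singular
subspace that is separated from the rest of the spectrum is easier to learn.
Suppose $\sigma_d-\sigma_{d+1}\ge\Delta>0$, where $\Delta$ is known.

We run \method\ on half of the data with $\eps=\Delta/20$ and take the leading
$(d+1)$-dimensional right singular subspace of $\widehat\CEO$. On the other
half we perform $T$ alternating steps. Each step regresses an orthonormal basis
of the current subspace on the opposite variable and takes the span of the
fits. Up to a change of basis, these are the undamped block-Newton updates of
\citet{ramos2026}. The calls are implemented as in
Section~\ref{sec:implementation}, with
\[
  T=\Bigl\lceil\frac{2\log n}{\Delta}\Bigr\rceil+1,\quad
  \nu=\Bigl\lceil8\log\frac{2(d+1)T}{\delta}\Bigr\rceil,\quad
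  n_0=\Bigl\lfloor\frac n{2T\nu}\Bigr\rfloor,\quad
  \eta=6Cn_0^{-\alpha/2}.
\]
Let $\Theta$ be the largest principal angle between the last subspace on either
side and its target, which is
$\operatorname{span}\{\phi_0^\star,\ldots,\phi_d^\star\}$ or
$\operatorname{span}\{\psi_0^\star,\ldots,\psi_d^\star\}$.

\begin{theorem}
\label{thm:leading}
Under Assumption~\ref{ass:learn}, if $n\ge2N(\Delta/20,\delta/2)$ and
$n_0\ge1$, then with probability at least $1-\delta$,
\[
  \sin\Theta\le\frac{48C\sqrt{d+1}}{\Delta}\,n_0^{-\alpha/2}+\frac1n .
\]
In particular,
$\sin^2\Theta=\widetilde O\bigl(C^2(d+1)\Delta^{-2-\alpha}n^{-\alpha}\bigr)$.
\end{theorem}

The product now appears only in the initial sample size
$\Delta^{-2/(\alpha\beta)}$. The laws used in Theorem~\ref{thm:lower}(b) have
gap $\sigma_1-\sigma_2\ge n^{-\alpha\beta/2}/16$, so a sample of this order is
needed even to detect the dependence efficiently.

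\subsection{Unknown marginals}
\label{sec:marginals}

\begin{proposition}
\label{prop:marginals}
Suppose the sample learners and the null run do not use the marginals, and all
fits are bounded by $B\ge1$. Then inner products can be estimated, as follows.
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:rate} holds with a larger $c$, given
$\operatorname{poly}(B,1/\tau,L)$ additional unpaired draws from each marginal.
\item[(b)] From $n$ pairs alone,
$\sin^2\Theta=\widetilde O\bigl((B+C)^2(d+1)\Delta^{-2-\alpha}n^{-\alpha}\bigr)$
with probability at least $1-\delta$, provided
$n\ge\operatorname{poly}(B,C,d,1/\Delta,\log(nq/\delta))$. The degree of this
polynomial depends only on $\alpha$ and $\beta$.
\end{enumerate}
\end{proposition}

Pairs also provide marginal draws. Part (a) therefore gives a polynomial-time
learner for the whole operator from pairs alone, with a possibly smaller
exponent.

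\section{Application to boosted trees}
\label{sec:trees}

Let $X,Y\in\R^p$ have arbitrary marginals, and allow $J$ split points per
coordinate. Let $\cA$ be the set of cells of trees of depth at most $k$, so that
$|\cA|\le(2pJ+1)^k$. The natural measure of size for a tree ensemble is
\[
  \norm h_\cA\coloneqq
  \inf\Bigl\{\sum_{A\in\cA}|c_A|:\ h=\sum_{A\in\cA}c_A\mathbf 1_A\Bigr\}.
\]
We assume that conditional means are ensembles of bounded size:
\begin{equation}
\label{eq:variation}
  \norm{\CEO g}_\cA\le V\norm g,
  \qquad
  \norm{\CEO^*f}_\cA\le V\norm f .
\end{equation}
By Cauchy--Schwarz, this holds if
$\sum_i\sigma_i^2\norm{\phi_i^\star}_\cA^2$ and
$\sum_i\sigma_i^2\norm{\psi_i^\star}_\cA^2$ are at most $V^2$. As the sample
learner we take $n$ steps of Frank--Wolfe boosting for the squared loss over
$\{\norm h_\cA\le V\}$. Each step adds the cell most correlated with the
current residual.

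\begin{corollary}
\label{cor:trees}
Under~\eqref{eq:variation}, Assumption~\ref{ass:learn} holds with
$\alpha=\beta=1/2$ and $C=O(V\log^{1/4}(2|\cA|))$, and the probes are the cell
indicators. If $\sigma_d-\sigma_{d+1}\ge\Delta$ and
$n\ge\operatorname{poly}(V,d,1/\Delta,k,\log(npJ/\delta))$, then from $n$ pairs
alone, in time polynomial in $n$ and $|\cA|$, we obtain
\[
  \sin^2\Theta=\widetilde O\bigl(V^2(d+1)\Delta^{-5/2}n^{-1/2}\bigr)
\]
with probability at least $1-\delta$. With known marginals and no gap,
$\norm{\widehat\CEO-\CEO}^2=\widetilde O(V^3n^{-1/4})$. Here $\widetilde O$
hides powers of $k\log(npJ/\delta)$.
\end{corollary}

Thus boosted trees do learn the leading spectral structure, as
\citet{ramos2026} asked, even when both variables are high-dimensional and no
initial features are supplied.

\section{Conclusion}

For statistical query learners, learning a conditional expectation operator
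reduces to learning its conditional means, and the exact worst-case price is
that the two rate exponents multiply. A separated leading subspace pays this
price once, to get started, and is then learned at the regression rate.

The results have three limitations. The sharp exponent for the whole operator
counts paired observations and presumes known marginals or enough unpaired
data. The learners must handle all labels of unit second moment, and the SQ
learner is deterministic. Finally, the lower bound is a worst case over
regression classes, so a particular class, including the one in
Section~\ref{sec:trees}, may admit a faster operator rate.

\begin{thebibliography}{99}

\bibitem[Applebaum et~al.(2009)]{applebaum2009}
B.~Applebaum, D.~Cash, C.~Peikert, and A.~Sahai.
Fast cryptographic primitives and circular-secure encryption based on hard
learning problems. \emph{CRYPTO}, 2009.

\bibitem[Blum et~al.(1993)]{blum1993}
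A.~Blum, M.~Furst, M.~Kearns, and R.~Lipton.
Cryptographic primitives based on hard learning problems. \emph{CRYPTO}, 1993.

\bibitem[Blum et~al.(1994)]{blum1994}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich.
Weakly learning DNF and characterizing statistical query learning using Fourier
analysis. \emph{STOC}, 1994.

\bibitem[Blum and Mitchell(1998)]{blum1998}
A.~Blum and T.~Mitchell.
Combining labeled and unlabeled data with co-training. \emph{COLT}, 1998.

\bibitem[Breiman and Friedman(1985)]{breiman1985}
L.~Breiman and J.~Friedman.
Estimating optimal transformations for multiple regression and correlation.
\emph{J. Amer. Statist. Assoc.}, 80, 1985.

\bibitem[Bshouty and Feldman(2002)]{bshouty2002}
N.~Bshouty and V.~Feldman.
On using extended statistical queries to avoid membership queries.
\emph{JMLR}, 2, 2002.

\bibitem[Chapman(2026)]{chapman2026}
J.~Chapman.
TreeCCA: Canonical correlation analysis via gradient-boosted trees.
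arXiv:2607.27027, 2026.

\bibitem[Cohen et~al.(2016)]{cohen2016}
M.~Cohen, C.~Musco, and J.~Pachocki.
Online row sampling. \emph{APPROX}, 2016.

\bibitem[Feldman(2012)]{feldman2012}
V.~Feldman.
A complete characterization of statistical query learning with applications to
evolvability. \emph{J. Comput. System Sci.}, 78, 2012.

\bibitem[Gao et~al.(2017)]{gao2017}
C.~Gao, Z.~Ma, and H.~Zhou.
Sparse CCA: Adaptive estimation and computational barriers.
\emph{Ann. Statist.}, 45, 2017.

\bibitem[Golowich et~al.(2024)]{golowich2024}
N.~Golowich, A.~Moitra, and D.~Rohatgi.
Exploration is harder than prediction: Cryptographically separating
reinforcement learning from supervised learning. arXiv:2404.03774, 2024.

\bibitem[Halko et~al.(2011)]{halko2011}
N.~Halko, P.-G.~Martinsson, and J.~Tropp.
Finding structure with randomness. \emph{SIAM Review}, 53, 2011.

\bibitem[Hardt and Price(2014)]{hardt2014}
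M.~Hardt and E.~Price.
The noisy power method: A meta algorithm with applications.
\emph{NeurIPS}, 2014.

\bibitem[Hsu and Sabato(2016)]{hsu2016}
D.~Hsu and S.~Sabato.
Loss minimization and parameter estimation with heavy tails.
\emph{JMLR}, 17, 2016.

\bibitem[Jaggi(2013)]{jaggi2013}
M.~Jaggi.
Revisiting Frank--Wolfe: Projection-free sparse convex optimization.
\emph{ICML}, 2013.

\bibitem[Kearns(1998)]{kearns1998}
M.~Kearns.
Efficient noise-tolerant learning from statistical queries.
\emph{J. ACM}, 45, 1998.

\bibitem[Kostic et~al.(2024)]{kostic2024}
V.~Kostic, K.~Lounici, G.~Pacreau, G.~Turri, P.~Novelli, and M.~Pontil.
Neural conditional probability for uncertainty quantification.
\emph{NeurIPS}, 2024.

\bibitem[Mollenhauer and Koltai(2020)]{mollenhauer2020}
M.~Mollenhauer and P.~Koltai.
Nonparametric approximation of conditional expectation operators.
arXiv:2012.12917, 2020.

\bibitem[Ramos et~al.(2026)]{ramos2026}
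T.~R.~Ramos, A.~Fr\"ohlich, D.~Perazzo, and M.~Pontil.
Learning conditional expectation operators via functional Newton updates.
arXiv:2609.35598, 2026.

\bibitem[Rohatgi and Foster(2025)]{rohatgi2025}
D.~Rohatgi and D.~Foster.
Necessary and sufficient oracles: Toward a computational taxonomy for
reinforcement learning. arXiv:2502.08632, 2025.

\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:method}}

\begin{proof}[Proof of Lemma~\ref{lem:probes}]
The null run is a valid run for the label $0$, so it stops after at most
$q(\tau)$ queries, with some output $\widehat h$. Suppose $\norm f\le1$ and
$|\ip{\CEO^*f}{b}|\le\tau$ for all its queries $b$. Then the same run is valid
for both $f$ and $-f$. Hence $\widehat h$ is within $C\tau^\beta=\eps$ of both
$\CEO^*f$ and $-\CEO^*f$, which forces $\norm{\CEO^*f}\le\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
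Let $v$ be a unit vector in the spectral subspace. Inverting $\CEO^*\CEO$ on
that subspace, $f=2\eps\,\CEO(\CEO^*\CEO)^{-1}v$ has norm at most one and
$\CEO^*f=2\eps v$. Therefore $|\ip vb|>\tau/(2\eps)$ for some probe $b$.

Apply this to $v=k^{-1/2}\sum_{i=1}^k\xi_iv_i$, where $v_1,\ldots,v_k$ are
orthonormal in the subspace and the $\xi_i$ are independent random signs. Since
$\sum_i\ip{v_i}b^2\le1$, Hoeffding's inequality and a union bound give
\[
  1\le2q\exp\Bigl(-\frac{k\tau^2}{8\eps^2}\Bigr),
\]
that is, $k\le r$. Under Assumption~\ref{ass:learn} this holds for every
$\eps\in(0,1]$, so $\CEO$ is compact.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:median}]
Call a fit good if it is within $\eta/3$ of the target. By Markov's inequality
each fit is good with probability at least $3/4$. By Hoeffding's inequality more
than half are good, except with probability $e^{-\nu/8}$. In that case every
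good fit is eligible. Every eligible fit is within $2\eta/3$ of a good one, and
hence within $\eta$ of the target.
\end{proof}

\subsection{Proofs of the upper bounds in Section~\ref{sec:theory}}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Since $\ell\ge2$, we have $\ell\log(2q)\ge1$ and $\eta\le\tau/(64\ell)$. We show
that
\begin{equation}
\label{eq:invariant}
  \norm{Q_\cH^{1/2}\CEO}\le s
\end{equation}
whenever the loop condition is tested. Initially $Q_\cH=I$ and $s=1$, so this
holds. Consider a stage that starts with~\eqref{eq:invariant} and $s>4\eps$.
Write
\[
  R=Q^{1/2}\CEO,\qquad
  \mathsf T=R^*R/s^2,\qquad
  \mathsf S=RR^*/s^2,
\]
so that $\mathsf T$ and $\mathsf S$ lie between $0$ and $I$. Let $Q'\preceq Q$
and $s'$ be the values at the end of the stage. Of the test in
line~\ref{line:select} we use only the following:
\begin{equation}
\label{eq:test}
  \text{$h_b$ is appended only if $\ip{h_b}{Q_\cH h_b}>\lambda/2$, and skipped
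  only if $\ip{h_b}{Q_\cH h_b}\le\lambda$.}
\end{equation}

\medskip\noindent\textbf{Step 1: the alternating regressions are stable.}
Let $g_0=b/2,g_1,\ldots,g_\ell$ be the iterates of line~\ref{line:power}. We
claim that $\norm{g_i-\mathsf T^ib/2}\le3i\eta/s$. This bound gives
$\norm{g_i}\le1$, because $3\ell\eta/s\le1/2$. So if it holds for $i$, then
$\Reg_X(g_i)=\CEO g_i+e$ with $\norm e\le\eta$. As $\norm{Q\CEO}\le s$, the
next label has norm at most $(s+\eta)/(2s)\le3/4$. Hence, for some
$\norm{e'}\le\eta$,
\[
  g_{i+1}=\mathsf Tg_i+\frac{\CEO^*Qe}{s^2}+\frac{2e'}s .
\]
The last two terms have total norm at most $3\eta/s$, which proves the claim by
induction. One more regression gives
\begin{equation}
\label{eq:track}
  \norm{Q^{1/2}h_b-R\mathsf T^\ell b/2}\le(3\ell+1)\eta\le\tau/16 .
\end{equation}

\medskip\noindent\textbf{Step 2: the unexplained part shrinks.}
At the end of the stage, every probe satisfies
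\begin{equation}
\label{eq:explained}
  \norm{Q'^{1/2}h_b}\le\sqrt\lambda=\tau/4 .
\end{equation}
For a skipped function this follows from~\eqref{eq:test} and monotonicity. For
an appended one it follows from
$Q'\preceq\lambda(\lambda I+h_b\otimes h_b)^{-1}$.

Suppose that $\norm{\CEO^*Q'^{1/2}f_0}>s'$ for some unit vector $f_0$. Put
$w=Q^{-1/2}Q'^{1/2}f_0$. Then $\norm w\le1$, since $Q^{-1}\preceq Q'^{-1}$, and
$\norm{R^*w}>s'$. Define
\[
  v=\mathsf T^\ell R^*w=\CEO^*\bigl(Q^{1/2}\mathsf S^\ell w\bigr),
  \qquad\text{where }\norm{Q^{1/2}\mathsf S^\ell w}\le1 .
\]
Jensen's inequality for the spectral measure of $w$, which has mass at most one,
gives
\[
  \norm v^2=s^2\ip w{\mathsf S^{2\ell+1}w}
  \ge s^2\ip w{\mathsf Sw}^{2\ell+1}
  >s^2(s'/s)^{2(2\ell+1)}=s^2/4>\eps^2 .
\]
So some probe has $|\ip w{R\mathsf T^\ell b}|=|\ip vb|>\tau$. However,
$\ip w{Q^{1/2}h_b}=\ip{f_0}{Q'^{1/2}h_b}$, so~\eqref{eq:track}
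and~\eqref{eq:explained} give
\[
  \tfrac12|\ip w{R\mathsf T^\ell b}|\le\tau/4+\tau/16<\tau/2 .
\]
This contradiction proves~\eqref{eq:invariant} for $Q'$ and $s'$.

\medskip\noindent\textbf{Step 3: few functions are appended.}
Let $W_0$ be the spectral subspace of $\mathsf T$ for $[1/4,1]$. Every unit
$v\in W_0$ has $\norm{\CEO v}\ge\norm{Rv}\ge s/2>2\eps$, so it is not orthogonal
to the subspace of Lemma~\ref{lem:rank}. Thus $W=RW_0$ has dimension at most
$r$. The distance from $R\mathsf T^\ell b/2$ to $W$ is at most
$4^{-\ell}\le\tau/16$. By~\eqref{eq:track}, the vectors
$y_b=Q^{1/2}h_b/\sqrt\lambda$ satisfy
\[
  \operatorname{dist}(y_b,W)\le1/2,
  \qquad
  \norm{y_b}\le3/\tau .
\]
Let $y_1,\ldots,y_m$ correspond to the functions appended in this stage, in
order. Put $A_j=I+\sum_{i\le j}y_i\otimes y_i$, acting on the span of $W$ and
these vectors. When the $j$th function is appended, its test statistic equals
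$\lambda\ip{y_j}{A_{j-1}^{-1}y_j}$. Hence~\eqref{eq:test} gives
\[
  \det A_m=\prod_{j=1}^m\bigl(1+\ip{y_j}{A_{j-1}^{-1}y_j}\bigr)\ge(3/2)^m .
\]
By Fischer's inequality, $\det A_m$ is at most the product of the determinants
of its compressions to $W$ and to $W^\perp$. Bounding both through their traces,
\[
  \det A_m\le\Bigl(1+\frac{9m}{r\tau^2}\Bigr)^re^{m/4}.
\]
Let $x=m/r$. Since $\log(3/2)-1/4>1/7$ and $\log(1+x)\le x/14+\log14$,
\[
  \frac x7\le\log(1+x)+\log\frac9{\tau^2}
  \le\frac x{14}+\log\frac{126}{\tau^2}.
\]
Finally, $\log(126/\tau^2)\le\log(8\cdot4^\ell)\le5\ell/2$, so $m\le35\ell r$.

\medskip\noindent\textbf{Step 4: the output.}
Since $\log_2(1/(4\eps))\le\ell-4$, there are at most $2\ell^2$ stages. This
gives $M\le70\ell^3r$, which is the stated bound. A stage has $2\ell+1$ rounds
of $q$ calls and appends at most $q$ functions. The output takes one more round
of $M$ calls. The bounds on rounds and calls follow.

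At termination $\norm{Q_\cH\CEO}\le4\eps$ by~\eqref{eq:invariant}.
By~\eqref{eq:Q}, $UU^*=I-Q_\cH$ and $\norm U\le1$. Since
$UU^*\CEO=\sum_ju_j\otimes\CEO^*u_j$,
\begin{equation}
\label{eq:final}
  \norm{\widehat\CEO-\CEO}
  \le\norm{\widehat\CEO-UU^*\CEO}+\norm{Q_\cH\CEO}
  \le\eta\sqrt M+4\eps\le\tfrac92\eps .
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take $n_0=\lceil(6C/\eta)^{2/\alpha}\rceil$ and
$\nu=\lceil8\log(6\ell^3q/\delta)\rceil$. The labels of a round depend only on
earlier batches. If all earlier calls were accurate, they have norm at most one
by the preceding proof. By Lemma~\ref{lem:median} and a union bound, all calls
are accurate with probability at least $1-\delta$, and Theorem~\ref{thm:global}
applies. At most $6\ell^3\nu n_0$ pairs are used. As $\ell=O(L)$, $\nu=O(L)$,
and $1/\eta=O(L^2/\tau)$, this is at most
$(cL)^{4+4/\alpha}(C/\tau)^{2/\alpha}=N(\eps,\delta)$.

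Every label is a scaled probe or a linear combination of at most $M+1$ fits.
By~\eqref{eq:Q}, the remaining operations are linear algebra on Gram matrices
of order at most $M+1$. This gives the running time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
Let $\widehat\CEO^{(d)}$ and $\CEO^{(d)}$ be the truncations to rank $d+1$, and
let $D=\widehat\CEO^{(d)}-\CEO^{(d)}$. Then $\operatorname{rank}D\le2(d+1)$.
Weyl's inequality and the triangle inequality give
$\norm D\le2\sigma_{d+1}+2e$. In Hilbert--Schmidt norm, $\widehat\CEO^{(d)}$ is
at least as close to $\widehat\CEO$ as $\CEO^{(d)}$ is. Expanding the squares,
\[
  \norm{\CEO-\widehat\CEO^{(d)}}_{\mathrm{HS}}^2
  -\norm{\CEO-\CEO^{(d)}}_{\mathrm{HS}}^2
  \le2\ip{\widehat\CEO-\CEO}{D}_{\mathrm{HS}}
  \le2e\cdot2(d+1)\norm D .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leading}]
By Theorem~\ref{thm:rate} and Lemma~\ref{lem:median}, with probability at least
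$1-\delta$ we have $\norm{\widehat\CEO-\CEO}\le\Delta/4$ and all later calls are
$\eta$-accurate. Put $\xi=\eta\sqrt{d+1}$. The claimed bound is
$8\xi/\Delta+1/n$, so we may assume $\xi\le\Delta/8$. Let $\Pi_X$ and $\Pi_Y$
project onto the two target subspaces.

\medskip\noindent\textbf{Step 1: initialization.}
Let $\widehat\Phi$, $\widehat\Psi$, and $\widehat\Sigma$ hold the leading $d+1$
singular functions and values of $\widehat\CEO$. Put
$a_X=\norm{(I-\Pi_X)\widehat\Phi}$ and $a_Y=\norm{(I-\Pi_Y)\widehat\Psi}$.
Applying $I-\Pi_X$ to $\widehat\Phi\widehat\Sigma=\widehat\CEO\widehat\Psi$ gives
\[
  (\sigma_d-\Delta/4)\,a_X\le\Delta/4+\sigma_{d+1}a_Y,
\]
and the same holds with $X$ and $Y$ exchanged. Hence $\max(a_X,a_Y)\le1/3$, and
the initial angle has tangent at most $1/\sqrt8<1/2$.

\medskip\noindent\textbf{Step 2: contraction.}
Suppose the current subspace, say on the $Y$ side, has tangent
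$\vartheta\le1/2$. Of its basis $\Psi$ we use only that
$3/4\le\norm{\Psi z}\le1$ for unit $z\in\R^{d+1}$. The fits $F$ satisfy
$\norm{F-\CEO\Psi}\le\xi$. For unit $z$, the number $a=\norm{\Pi_Y\Psi z}$ is at
least $1/2$, and $\norm{(I-\Pi_Y)\Psi z}\le\vartheta a$. Therefore
\[
  \norm{\Pi_XFz}\ge a(\sigma_d-2\xi),
  \qquad
  \norm{(I-\Pi_X)Fz}\le a\bigl((\sigma_d-\Delta)\vartheta+2\xi\bigr).
\]
So $F$ has full rank, and the tangent $\vartheta'$ of its span satisfies
$\vartheta'-\vartheta_*\le\mu(\vartheta-\vartheta_*)$, where
\[
  \vartheta_*=\frac{2\xi}{\Delta-2\xi}\le\frac{8\xi}{3\Delta}\le\frac13,
  \qquad
  0\le\mu=\frac{\sigma_d-\Delta}{\sigma_d-2\xi}\le1-\frac\Delta2 .
\]
The step in the other direction is identical. The tangent thus stays at most
$1/2$, and after $T-1$ or $T$ steps it is at most
$\vartheta_*+\mu^{T-1}\le\vartheta_*+1/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:marginals}]
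Each time inner products are needed, we estimate them on fresh marginal draws,
shared by parallel calls. The functions involved are then fixed, and union
bounds cost only logarithmic factors.

\medskip\noindent\textbf{Median selection.}
For a fixed function bounded by $2B$, Bernstein's inequality shows that its
empirical norm on $n'$ draws is within $O(B\sqrt{\log(2/\delta')/n'})$ of its
norm with probability $1-\delta'$. So $O(B^2\eta^{-2}\log(2\nu/\delta'))$ draws
give all distances between the $\nu$ fits to within $\eta/3$. Selecting with
empirical radius $\eta$, the proof of Lemma~\ref{lem:median} gives error at most
$5\eta/3$. Thus accuracy is lost only by a constant factor.

\medskip\noindent\textbf{Part (a).}
Make all calls $\eta/2$-accurate, and let $\bar M$ be the bound on $M$ in
Theorem~\ref{thm:global}. By Hoeffding's inequality,
$\operatorname{poly}(B,\bar M,1/\omega,L)$ draws estimate the inner products of
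the fits so that every Gram matrix of order at most $\bar M+1$ has error at most
$\omega$ in operator norm. Empirical Gram matrices are positive semidefinite, so
\[
  \norm{(\lambda I+\widehat G)^{-1}-(\lambda I+G)^{-1}}\le\omega/\lambda^2 .
\]
By~\eqref{eq:Q}, the plug-in versions of $Qh/(2s)$ and $\ip h{Q_\cH h}$ have
error at most $\omega\operatorname{poly}(B,\bar M,1/\tau)$. Choose an inverse
polynomial $\omega$ that makes these errors at most $\eta/2$ and $\lambda/4$.

The perturbed labels still have norm at most one, and their fits are within
$\eta$ of the conditional means of the exact labels. The perturbed test
satisfies~\eqref{eq:test}. Steps 1--3 of the proof of Theorem~\ref{thm:global}
therefore apply. Step 3 applies after each appended function, so the list never
exceeds $\bar M$.

In line~\ref{line:frame} use $U=H((\lambda+\omega)I+\widehat G)^{-1/2}$. Then
$\norm U\le1$ and
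$\norm{UU^*-(I-Q_\cH)}\le2\bar MB^2\omega/\lambda^2$. We make this at most
$\eps/2$, and~\eqref{eq:final} gives total error at most $5\eps$.

\medskip\noindent\textbf{Part (b).}
Replace $C$ by $B+C$, and obtain $\widehat\CEO=UZ^*$ from part (a), where $Z$
has columns $\Reg_Y(u_j)$. With $A=U^*U$, the leading eigenspace of
$\widehat\CEO^*\widehat\CEO=ZAZ^*$ is the image under $ZA^{1/2}$ of the leading
eigenspace of $A^{1/2}Z^*ZA^{1/2}$. The relevant eigenvalue gap is at least
$\Delta^2/4$. Replace first $A$ and then $Z^*Z$ by empirical Gram matrices with
error $\omega$. By the Davis--Kahan theorem, the subspace moves by at most
$\omega\operatorname{poly}(B,\bar M,1/\Delta)$. An inverse polynomial $\omega$
keeps the initial tangent below $1/2$.

In each later step, $\norm{Fz}\ge3\Delta/8$ for unit $z$. Estimating $F^*F$ to
within a small multiple of $\Delta^2$ therefore yields a basis with singular
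values in $[3/4,1]$, as the proof of Theorem~\ref{thm:leading} requires. The
draws used so far are covered by the condition on $n$. Median selection needs
$O(B^2\eta^{-2}\nu)=O(\nu n_0)$ draws per step, which changes $n_0$ only by a
constant factor.
\end{proof}

\subsection{Proofs of the lower bounds in Section~\ref{sec:theory}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: the family.}
Both marginals are uniform on points
\[
  (a,j,z_0,z_1,z_2)\in\F_2^K\times\{1,\ldots,K\}\times\{\pm1\}^3 .
\]
For a key $t\in\F_2^K$, define a parity and two hints by
\[
  \chi_t=z_0(-1)^{a\cdot t},\qquad
  \zeta_{t,1}=z_1(-1)^{t_j},\qquad
  \zeta_{t,2}=z_2(-1)^{t_j}.
\]
These three functions are centered and orthonormal, and parities with different
keys are orthogonal. For $\rho\in(0,1]$, put
$\phi=\chi_t+\rho^{1-\alpha}\zeta_{t,2}$ and
$\psi=\chi_t+\rho^{1-\beta}\zeta_{t,2}$. Let $P_{t,\rho}$ have density ratio
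\begin{equation}
\label{eq:hard}
  \kp(x,y)=1+\frac1{16}\Bigl[
    \rho^{\alpha\beta}\phi(x)\psi(y)
    +\rho^\alpha\phi(x)\zeta_{t,1}(y)
    +\rho^\beta\zeta_{t,1}(x)\psi(y)\Bigr].
\end{equation}
The bracket is centered in each variable and has absolute value at most $8$.
Let $\cP_K$ consist of these laws and the product law $P_0$.

After normalizing $\phi$ and $\psi$, the operator $\CEO_0$ is a nonnegative
$2\times2$ matrix $(m_{ij})$ with $m_{22}=0$ and
$m_{11}\ge\rho^{\alpha\beta}/16$. Its Frobenius norm and determinant give
$(\sigma_1-\sigma_2)^2=m_{11}^2+(m_{12}-m_{21})^2$. Hence
\begin{equation}
\label{eq:signal}
  \sigma_1\ge\sigma_1-\sigma_2\ge\rho^{\alpha\beta}/16 .
\end{equation}

\medskip\noindent\textbf{Step 2: a large parity comes with a hint.}
Let $\norm g\le1$. Then
$\CEO g=\Ex[g(Y)]+\theta_0\chi_t+\theta_1\zeta_{t,1}+\theta_2\zeta_{t,2}$, where
\[
  16\theta_0=\rho^{\alpha\beta}\ip\psi g+\rho^\alpha\ip{\zeta_{t,1}}g,
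  \qquad
  16\theta_1=\rho^\beta\ip\psi g,
  \qquad
  \theta_2=\rho^{1-\alpha}\theta_0 .
\]
Let $u=16\max(|\theta_1|,|\theta_2|)$. If $u\le\rho$, then
$16|\theta_0|\le u\rho^{\alpha-1}\le u^\alpha$. If $u>\rho$, then
$|\ip\psi g|\le\sqrt2$ gives
\[
  16|\theta_0|
  \le|16\theta_1|^\alpha|\ip\psi g|^{1-\alpha}+\rho^\alpha
  \le(\sqrt2+1)u^\alpha .
\]
In both cases, and trivially under $P_0$,
\begin{equation}
\label{eq:hint}
  |\theta_0|\le3\max(|\theta_1|,|\theta_2|)^\alpha .
\end{equation}

\medskip\noindent\textbf{Step 3: the learners, part (a).}
First query $z_i\mathbf 1[j=l]$ for $i\in\{1,2\}$ and $1\le l\le K$. The true
answer is $\theta_i(-1)^{t_l}/K$. Define $t^{(i)}\in\F_2^K$ so that
$(-1)^{t^{(i)}_l}$ is the sign of the answer received. Then query the constant
$1$, the hints $\zeta_{t^{(1)},1}$ and $\zeta_{t^{(2)},2}$, and the distinct
parities whose keys are $t^{(1)}$, $t^{(2)}$, or their bitwise complements.
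These are at most seven orthonormal functions. Output their linear combination
with the answers as coefficients.

Suppose all answers have error at most $\tau$. If $|\theta_i|>K\tau$, then
$t^{(i)}$ is $t$ or its complement, so both $\zeta_{t,i}$ and $\chi_t$ lie in
the span of the queried functions. A hint outside the span thus has coefficient
at most $K\tau$. If $\chi_t$ is outside the span,~\eqref{eq:hint} gives
$|\theta_0|\le3(K\tau)^\alpha$. The total error is at most
\begin{equation}
\label{eq:learner}
  \sqrt7\,\tau+2K\tau+3(K\tau)^\alpha\le4K\tau+3K\tau^\alpha ,
\end{equation}
which is at most $7K\tau^\alpha$ when $\tau\le1$.

For the sample learner, answer the two groups of queries by empirical means
over two halves of the sample. For $n\ge2$, the largest error $\widehat\tau$
satisfies $\Ex\widehat\tau^2\le(2K+7)/\lfloor n/2\rfloor\le17K/n$.
By~\eqref{eq:learner} and Jensen's inequality, the mean squared error is at most
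$850K^3n^{-\alpha}$. For $n=1$, output zero. Finally, \eqref{eq:hard} is
invariant under exchanging $(x,\alpha)$ with $(y,\beta)$, so the same learners
have exponent $\beta$ for $\CEO^*$.

\medskip\noindent\textbf{Step 4: the unencrypted terms are small.}
Expand~\eqref{eq:hard} into eight products. Three contain no parity, and their
coefficients are
\[
  \tfrac1{16}\rho^{1+(1-\alpha)(1-\beta)},\qquad
  \tfrac1{16}\rho,\qquad
  \tfrac1{16}\rho .
\]
Deleting them leaves the density ratio $\widetilde\kp_t\ge1/2$ of a law
$\widetilde P_{t,\rho}$. The products are orthonormal under $P_0$, so
\begin{equation}
\label{eq:small}
  \norm{\kp-\widetilde\kp_t}_{L^2(P_0)}^2\le3\rho^2/256,
  \qquad
  \norm{\widetilde\kp_t-1}_{L^2(P_0)}\le1/4 .
\end{equation}

\medskip\noindent\textbf{Step 5: the other terms can be simulated.}
Use primes for the coordinates of $y$, and let $e_j$ be the $j$th basis vector
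of $\F_2^K$. Each of the five remaining products has one of the forms
\begin{align*}
  \chi_t(x)\chi_t(y)&=z_0z_0'\,(-1)^{(a+a')\cdot t},\\
  \chi_t(x)\zeta_{t,i}(y)&=z_0z_i'\,(-1)^{(a+e_{j'})\cdot t},\\
  \zeta_{t,i}(x)\chi_t(y)&=z_iz_0'\,(-1)^{(e_j+a')\cdot t}.
\end{align*}
Thus $\widetilde\kp_t=1+\sum_{m=1}^5c_mw_m(-1)^{a_m\cdot t}$ with
$0\le c_m\le1/16$. Neither the coefficients $c_m$ nor the maps
$(x,y)\mapsto(a_m,w_m)$ depend on $t$. Under $P_0$, each pair $(a_m,w_m)$ is
uniform on $\F_2^K\times\{\pm1\}$.

Given an input $(\bar a,\bar w)$, choose the index $m$ with probability $2c_m$
and draw $(x,y)$ uniformly subject to $(a_m,w_m)=(\bar a,\bar w)$. This only
requires drawing a uniform point and then resetting one vector and one sign.
With the remaining probability, draw from $P_0$. An LPN sample has density
$1+\frac12\bar w(-1)^{\bar a\cdot t}$ with respect to the uniform law, so it is
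mapped to $\widetilde P_{t,\rho}$. A uniform input is mapped to $P_0$.

\medskip\noindent\textbf{Step 6: part (b).}
Suppose the estimator exists. Let $n$ be a fixed power of $K$, large enough that
$K^kn^{-\gamma}<n^{-\alpha\beta}/32^2$, and put $\rho=n^{-1/2}$. Consider the
test that accepts when $\widehat\sigma\ge\rho^{\alpha\beta}/32$.
By~\eqref{eq:signal}, it accepts with probability at least $2/3$ under each
$P_{t,\rho}$ and at most $1/3$ under $P_0$. By~\eqref{eq:small},
\[
  \mathrm{KL}\bigl(P_{t,\rho}^{\otimes n}\,\big\|\,
    \widetilde P_{t,\rho}^{\otimes n}\bigr)
  \le2n\norm{\kp-\widetilde\kp_t}_{L^2(P_0)}^2\le6/256 .
\]
Pinsker's inequality bounds the total variation distance by $1/9$. Composing the
test with Step 5 therefore distinguishes LPN samples from uniform pairs with
advantage at least $2/9$, in polynomial time. Rounding the weights $2c_m$ to $K$
bits changes this by $o(1)$. This contradicts Assumption~\ref{ass:lpn}.

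\medskip\noindent\textbf{Step 7: part (c).}
Take $\rho=\tau$. The functions $\widetilde\kp_t-1$ are orthogonal for different
$t$. Indeed, the $w_m$ are distinct monomials in the signs, and each $a_m$ is
uniform. Fix a joint query $u$. By Bessel's inequality and~\eqref{eq:small}, at
most $1/(4\tau^2)$ keys have $|\ip u{\widetilde\kp_t-1}_{L^2(P_0)}|>\tau/2$.
For all other keys, \eqref{eq:small} shows that $\Ex_{P_0}u$ is a valid answer
under $P_{t,\tau}$.

Let the oracle give this answer whenever it is valid. Fix the algorithm's
randomness and follow its run under $P_0$. With at most $2^K\tau^2$ queries, the
run is unchanged for at least $3/4$ of the keys. Averaged over keys, the
acceptance probability of the test in Step 6 thus exceeds its value under $P_0$
by at most $1/4$. The claimed accuracy would make this difference at least
$1/3$.

\medskip\noindent\textbf{Step 8: part (d).}
For each candidate key $t'$, form the $3\times3$ matrix of cross-moments of
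$(\chi_{t'},\zeta_{t',1},\zeta_{t',2})$ at $X$ and at $Y$. It is a compression
of $\CEO_0$, so its norm is at most $\sigma_1$, with equality at the true key.
By Hoeffding's inequality, all $9\cdot2^K$ entries are estimated to within
$O(\sqrt{K/n})$ with probability $2/3$. Return the largest empirical norm.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blackbox}]
Take $P_0$ and the laws with $\kp=1+\frac12\chi_t(x)\chi_t(y)$. Answer each
query or call as under $P_0$ whenever that answer is valid. For a joint query
$u$, it is invalid only if $|\ip u{\chi_t\otimes\chi_t}_{L^2(P_0)}|>2\tau$. For
a regression with label $g$, it is invalid only if $|\ip g{\chi_t}|>2\tau$. By
Bessel's inequality, each case occurs for at most $1/(4\tau^2)$ keys. The
argument of Step 7 now applies.
\end{proof}

\subsection{Proof for Section~\ref{sec:trees}}

\begin{proof}[Proof of Corollary~\ref{cor:trees}]
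Since $\CEO1=1$, we have $V\ge1$. Consider a regression in either direction,
with label $Z$ satisfying $\Ex Z^2\le1$ and conditional mean $m$ satisfying
$\norm m_\cA\le V$.

The SQ learner queries all cell indicators. It returns any $h$ with
$\norm h_\cA\le V$ that agrees with the answers to within $\tau$, and $m$ is one
such function. Then
\[
  \norm{h-m}^2\le\norm{h-m}_\cA\max_{A\in\cA}|\ip{h-m}{\mathbf 1_A}|\le4V\tau .
\]
So $\beta=1/2$, and the list of probes does not depend on the marginals.

For the sample learner, write $P$ and $P_n$ for the population and empirical
measures. After $n$ steps, Frank--Wolfe has optimization error at most
$2C_f/(n+2)$, where $C_f$ is the curvature constant
\citep[Theorem~1]{jaggi2013}. For the empirical squared loss over functions
bounded by $V$, we have $C_f\le8V^2$. Comparing $\widehat h$ with $m$ gives
\[
  \norm{\widehat h-m}^2\le\frac{16V^2}n
  +2V^2\max_{A,A'\in\cA}|(P_n-P)\mathbf 1_{A\cap A'}|
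  +4V\max_{A\in\cA}|(P_n-P)(Z\mathbf 1_A)| .
\]
By symmetrization, the maximal inequality for finitely many Rademacher sums, and
$\Ex Z^2\le1$, each maximum has expectation at most
$2\sqrt{2\log(2|\cA|^2)/n}$. Hence $\alpha=1/2$ with the stated $C$. The fits
are bounded by $B=V$ and do not use the marginals. The two rates now follow from
Proposition~\ref{prop:marginals}(b) and Theorem~\ref{thm:rate}.
\end{proof}

\end{document}
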